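\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,enumitem,longtable,tikz}
\usepackage[colorlinks=true]{hyperref}
\setlist[description]{leftmargin=3mm,style=nextline,itemsep=1mm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\M}{\mathbb M}
\newcommand{\Ha}{\mathcal H^1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Int}{int}

\title[Robust optimal transport with two damages]{Non-existence and growth of loops in robust optimal transport with two damages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper shows that the existence theorem of De Masi, Marchese and Massaccesi for the Eulerian model of robust optimal transport extends to no cost with finite positive slope at the origin. For every sub-additive non-decreasing cost $\phi$ with $0<\phi'(0)<+\infty$ we construct two planar damages, depending on $\phi$, for which the transport of a small mass between two points, with a large constant pay-off, has no minimizer.

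We then study two flows in two strips crossing at a right angle. For the linear cost and a large pay-off, a minimizer exists if and only if the ratio of the two masses is rational. Otherwise every minimizing sequence converges to a Cantor family of segments. For the cost $t^\alpha$, $\alpha<1$, minimizers exist, but for suitable fixed masses each of them has at least $c\log^2\frac1{1-\alpha}$ loops as $\alpha\to1$.
\end{abstract}

\maketitle

\section{Introduction and main results}

In classical branched transport, finitely many sources and targets are optimally joined by a finite graph without loops. Robust optimal transport, introduced in \cite{DMM25}, asks in addition that the network keep working when part of the domain is damaged. Its Eulerian formulation has minimizers when the construction cost has infinite slope at the origin. Several hypotheses of \cite{DMM25} are tested there against examples, but this one is not. For diffuse sources its role is clear. For finitely many atoms and finitely many damages one could expect it to be superfluous. We prove that it is necessary already for two atoms and two damages.

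We use the following case of the model.
\begin{itemize}
\item The domain is a compact set $X\subset\R^n$. The source and the target are the negative and positive parts of a finite signed measure $\nu$.
\item A \emph{cost} is a sub-additive, non-decreasing, lower semi-continuous function $\phi\colon[0,+\infty)\to[0,+\infty)$ with $\phi(0)=0$ and $\phi\not\equiv0$. Since $\phi(s)\le\lceil s/t\rceil\phi(t)$,
\[
\phi'(0)\coloneqq\lim_{t\downarrow0}\frac{\phi(t)}t=\sup_{t>0}\frac{\phi(t)}t\in(0,+\infty].
\]
\item There are two damages, each of probability $\frac12$. Damage $i$ leaves only a compact set $K_i\subseteq X$ available.
\item The pay-off per unit mass is a constant $h\ge0$.
\end{itemize}
A \emph{competitor} consists of a finite $1$-rectifiable measure $\mu=\theta\Ha\llcorner E$, the \emph{network}, and two rectifiable $1$-currents $T_1,T_2$, the \emph{recovery plans}, such that
\[
\|T_i\|\le\mu,\qquad\supp T_i\subseteq K_i,\qquad\partial T_i\preceq\nu .
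\]
Its energy is
\begin{equation}\label{energy}
\int_E\phi(\theta)\dd\Ha-\frac h2\big(\M(\partial T_1)+\M(\partial T_2)\big).
\end{equation}
By \cite[Theorem 1.1]{DMM25}, \eqref{energy} has a minimizer for all $X,\nu,K_1,K_2,h$ if $\phi'(0)=+\infty$. That theorem also allows countably many damages and bounded continuous pay-offs.

\subsection{The condition on the cost}
Our first result is the converse.

\begin{theorem}\label{thm:cost}
Let $n\ge2$, $X=[-2,2]^n$, and let $\phi$ be a cost with $\phi'(0)<+\infty$. There are compact sets $K_1,K_2\subset X$, points $P^-,P^+$ and $m_0>0$ such that \eqref{energy} has no minimizer when
\[
\nu=m(\delta_{P^+}-\delta_{P^-}),\qquad0<m\le m_0,\qquad h\ge30\,\phi'(0).
\]
Hence a cost admits minimizers for all data with one source, one target and two damages if and only if $\phi'(0)=+\infty$.
\end{theorem}

The theorem covers strictly concave costs, however slowly $\phi(t)/t$ approaches its limit. Such costs reward concentration at every scale, and the two damages must outweigh this reward at every scale. One damage is never enough, see Section \ref{sec:one}.

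\subsection{The crossroads}
The sets in Theorem \ref{thm:cost} have infinitely many scales. For the linear cost, two rectangles suffice. Given $m_1,m_2>0$, we call \emph{crossroads} the data
\begin{gather*}
X=[-2,2]^2,\qquad K_1=[-2,2]\times[-1,1],\qquad K_2=[-1,1]\times[-2,2],\\
\nu=m_1\big(\delta_{(2,0)}-\delta_{(-2,0)}\big)+m_2\big(\delta_{(0,2)}-\delta_{(0,-2)}\big).
\end{gather*}
We write $Q=K_1\cap K_2=[-1,1]^2$ and call the four atoms \emph{terminals}.

\begin{theorem}\label{thm:cross}
Consider the crossroads with $\phi(t)=t$ and $h>4$. There is a measure $\mu_*$ to which the networks of every minimizing sequence converge weakly-$*$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item If $m_1/m_2=p/q$ with $p,q$ coprime, then $\mu_*$ is the unique minimizing network. It consists of a closed polygonal line, with $p$ vertices on each vertical side of $Q$ and $q$ on each horizontal side, and of the segments joining each vertex to the terminal facing its side.
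\item If $m_1/m_2$ is irrational, there is no minimizer. Outside $Q$, the measure $\mu_*$ is supported on four cones over Cantor sets and vanishes on every rectifiable set.
\end{enumerate}
\end{theorem}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.15]
\fill[gray!15] (-2,-1) rectangle (2,1);
\fill[gray!15] (-1,-2) rectangle (1,2);
\draw[gray,dashed] (-1,-1) rectangle (1,1);
\draw[very thick] (-1,.211)--(-2,0)--(-1,-.211) (1,.211)--(2,0)--(1,-.211) (0,-2)--(0,-1) (0,1)--(0,2);
\draw (0,-1)--(1,-.211)--(-1,.211)--(0,1)--(1,.211)--(-1,-.211)--cycle;
\fill (-2,0) circle (1.5pt) (2,0) circle (1.5pt) (0,2) circle (1.5pt) (0,-2) circle (1.5pt);
\end{tikzpicture}
\caption{The optimal network at the crossroads for $m_1=2m_2$.}
\end{figure}

This has a consequence in the range where minimizers always exist. We say that a network $\theta\Ha\llcorner E$ has \emph{at least $N$ loops in} $D\subset\R^2$ if there is a compact set $\Gamma\subseteq D$ of finite length, with $\theta>0$ at $\Ha$-a.e.\ point of $\Gamma$, such that $\R^2\setminus\Gamma$ has at least $N$ bounded components. For a finite graph this counts independent cycles.

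\begin{theorem}\label{thm:loops}
Consider the crossroads with $\phi(t)=t^\alpha$, $0<\alpha<1$, $h\ge30$, and fixed $m_1,m_2\in[\frac35,1]$ with irrational ratio. There are a compact set $D\subset\Int Q$ and numbers $N(\alpha)\to+\infty$ as $\alpha\to1$ such that every minimizing network has at least $N(\alpha)$ loops in $D$. If $m_1/m_2$ is badly approximable, for instance if $m_1=1$ and $m_2=\frac{\sqrt5-1}2$, then for $\alpha$ close to $1$ one can take
\[
N(\alpha)\ge c\log^2\frac1{1-\alpha},\qquad c=c(m_1,m_2)>0 .
\]
\end{theorem}

These loops lie at a fixed positive distance from the terminals and from both damaged regions. Thus no interior bound on the complexity of robust networks can be uniform in $\alpha$, even for fixed polygonal data.

\subsection{Relations with the literature}
We refer to \cite{Xia03,BCM09} for branched transport and to \cite{XX23} for the version with a pay-off. The condition $\phi'(0)=+\infty$ is known to characterize the costs for which \emph{all} currents of finite mass and finite relaxed cost are rectifiable \cite{Whi99,Col+17,BW18,Mar+21}. This says nothing about minimizers with atomic boundary, which are our subject.

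A pair of recovery plans is a multi-material flux in the sense of \cite{Mar+21}, with a separate obstacle for each material. Among the results known to us, the closest are in \cite{LSW24}, for costs given by norms and without obstacles. That paper exhibits optimal finite networks with a cycle or with a junction of arbitrary degree, and an optimal microstructure for two crossing diffuse flows. Diffuse optimal structures under finitely many loads are classical for Michell trusses, see \cite{BGS08}.

Several ideas below come from other fields. Passing to the sum and the difference of two flows is a standard device for two commodities on a graph \cite{Sak73}. The proof of Theorem \ref{thm:cost}, in which one flow constrains the other, is in the spirit of Itai's encoding of linear programs by two-commodity flows \cite{Ita78}, and it uses graphs of large girth \cite{ES63}. The functional to which we reduce the crossroads is of the type introduced by Percival \cite{Per79} and used in Aubry--Mather theory \cite{Mat82,AL83}. The Cantor sets of Theorem \ref{thm:cross} are analogous to those of Aubry's piecewise parabolic model \cite{Aub83}, and the propagation of gaps along an orbit is a familiar argument there. We prove directly what we need from that theory.

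\section{Notations}

\begin{longtable}{lp{0.74\textwidth}}
$\mu\llcorner A$ & Restriction of a measure, or of a current, to $A$;\\
$\lambda\preceq\nu$ & The inequalities $\lambda^+\le\nu^+$ and $\lambda^-\le\nu^-$;\\
$\M^\phi(\mu)$ & The first term of \eqref{energy}, written $\M^\alpha(\mu)$ if $\phi(t)=t^\alpha$;\\
$\|T\|$, $\M(T)$ & Mass measure and mass of the current $T$;\\
$\cur\gamma$, $L(\gamma)$ & Current and length of a Lipschitz curve, whose image is also denoted by $\gamma$;\\
$[x,y]$, $\cur{x,y}$ & Segment from $x$ to $y$ and the associated current.
\end{longtable}

We use the following form of Smirnov's theorem \cite{Smi93,PS12}; see also \cite[Section 3]{DMM25}.

\begin{proposition}[good decomposition]\label{prop:good}
Let $T$ be a normal $1$-current with compact support in $\R^n$. There is a finite measure $\pi$ on simple Lipschitz curves in $\supp T$, whose initial and final points are distributed as $(\partial T)^-$ and $(\partial T)^+$, such that $T'=\int\cur\gamma\dd\pi$ satisfies
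\[
\|T'\|=\int\Ha\llcorner\gamma\dd\pi,\qquad\|T\|=\|T'\|+\|T-T'\|.
\]
\end{proposition}

In a competitor we may therefore replace $T_i$ by $T_i'$, whose multiplicity is at most $\frac12\M(\partial T_i)$. We also use the following fact: if the segments $[P,\xi]$ are pairwise disjoint apart from $P$, and $\lambda$ is a measure without atoms, then
\begin{equation}\label{cone}
\int\Ha\big(E\cap[P,\xi]\big)\dd\lambda(\xi)=0\qquad\text{for every rectifiable set }E.
\end{equation}
Indeed $E$ has $\sigma$-finite length, so the integrand vanishes for all but countably many $\xi$.

\section{Non-existence of minimizers for costs with finite slope}

In this section we prove Theorem \ref{thm:cost}. Each $K_i$ will be an infinite tree whose ends are joined to the target. Corresponding branchings of the two trees share arcs according to a bipartite graph. The next lemma says that two flows of similar size can make full use of these arcs only by splitting into small parts. Set
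\[
\Phi(x,y)\coloneqq2\min\{x,y\}-\max\{x,y\}=2y-x-3(y-x)^+ .
\]

\begin{lemma}\label{lem:graph}
Let $\sigma>\sigma'>0$ and $\eta>0$. There is a $3$-regular bipartite graph on two copies of a set $\{1,\dots,b\}$, with edges written $i\sim j$, with the following property. Let $x_i,y_j\ge0$ have sums $x,y\le\sigma$, and let
\[
e\coloneqq\sum_{i\sim j}\max\{x_i,y_j\}-3\max\{x,y\}.
\]
Then $e\ge0$, and there is $I\subseteq\{1,\dots,b\}$ such that $\max\{x_i,y_i\}\le\sigma'$ for $i\in I$ and
\[
\sum_{i\in I}\Phi(x_i,y_i)\ge\Phi(x,y)-4e-\eta(x+y).
\]
\end{lemma}

\begin{proof}
Let $\tau_0=\sigma'\exp(-1/\eta)$. There are finite $3$-regular graphs of arbitrarily large girth \cite{ES63}. Passing to the bipartite double cover, we obtain a bipartite one with no cycle of length at most $2\sigma/\tau_0$. It has a perfect matching by K\H{o}nig's theorem, so we can label the vertices in such a way that $i\sim i$ for every $i$.

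By symmetry we assume $x\ge y$. Then $e=\sum_{i\sim j}(y_j-x_i)^+\ge0$. The function $N(t)=\#\{i:\max\{x_i,y_i\}>t\}$ has integral at most $x+y$ on $(0,+\infty)$. Since $\int_{\tau_0}^{\sigma'}\mathrm dt/t=1/\eta$, there is $\tau\in[\tau_0,\sigma']$ with
\[
\tau N(\tau)\le\eta(x+y).
\]
For $t>\tau$, the sets $A_t=\{i:x_i>t\}$ and $B_t=\{j:y_j>t\}$ have at most $2\sigma/\tau_0$ elements in total, so they induce a forest. Hence at least $3|B_t|-(|A_t|+|B_t|)$ edges join $B_t$ to the complement of $A_t$, and
\[
e\ge\int_\tau^{+\infty}\big(2|B_t|-|A_t|\big)\dd t=\sum_i\big(2(y_i-\tau)^+-(x_i-\tau)^+\big).
\]
With $\bar x_i=\min\{x_i,\tau\}$ and $\bar y_i=\min\{y_i,\tau\}$, this reads $\sum_i(2\bar y_i-\bar x_i)\ge2y-x-e$. Since $i\sim i$, we also have $\sum_i(\bar y_i-\bar x_i)^+\le e$. Therefore
\[
\sum_i\Phi(\bar x_i,\bar y_i)\ge\Phi(x,y)-4e .
\]
Take $I=\{i:\max\{x_i,y_i\}\le\tau\}$. The indices outside $I$ contribute at most $\tau N(\tau)$ to the last sum.
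\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Dividing the energy by $\phi'(0)$, we assume $\phi'(0)=1$, so that $\phi(t)\le t$. The construction takes place in a coordinate plane. For $k\ge0$ set
\[
\ell_k=\frac{2^{-k}}6,\qquad\eta_k=\frac{2^{-k}}{100},\qquad\varepsilon_k=\frac{\ell_k\eta_k}{12},\qquad\Lambda_k=1+3\sum_{j\ge k}\ell_j\le2 .
\]
Choose $\sigma_k$ strictly decreasing to $0$ such that
\begin{equation}\label{almostlinear}
\phi(t)\ge(1-\varepsilon_k)t\qquad\text{for }0\le t\le\sigma_k ,
\end{equation}
and let $m_0=\sigma_0$. Let $b_k$ and $\sim_k$ be given by Lemma \ref{lem:graph} for $(\sigma_k,\sigma_{k+1},\eta_k)$.

\begin{description}
\item[$\bullet$ The model branching.]
In the square $[0,1]\times[-\frac12,\frac12]$ let $o=(1,0)$, and let $o_1,\dots,o_{b_k}$ be the midpoints of $b_k$ equal parts of the left side. We choose polygonal arcs $A_i$ and $B_i$ from $o$ to $o_i$, running in the interior of the square, such that:
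\begin{itemize}
\item two arcs $A_i$ meet only at $o$, and so do two arcs $B_j$;
\item if $i\sim_kj$, then $A_i$ and $B_j$ have in common a segment which meets no other arc.
\end{itemize}
To do so, take the $A_i$ straight. Take the $B_j$ to be ordered piecewise affine graphs over $[0,1]$, in general position, which lie above all the $A_i$ at one abscissa and below all of them at another. Then each $B_j$ crosses each $A_i$. If $i\sim_kj$, modify $B_j$ near one such crossing so that it follows $A_i$ for a short time.

\item[$\bullet$ Construction of the damages.]
Choose $d_k>0$ such that $d_{k+1}<d_k/b_k$, $\sum_kd_k\le1$, and all arcs of the $k$-th model have length at most $\varepsilon_k/(2d_k)$. Let $r_k=1+\sum_{j\ge k}d_j$. A \emph{word of generation $k$} is a sequence $v=(i_0,\dots,i_{k-1})$ with $1\le i_j\le b_j$. In polar coordinates $(r,\vartheta)$ we associate to it a point and a sector
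\[
P_v=(r_k,\vartheta_v),\qquad\Delta_v=\{r\le r_k,\ |\vartheta-\vartheta_v|\le d_k/2\},
\]
starting from $\vartheta_\emptyset=0$. Given $\vartheta_v$, we place the $k$-th model in $\Delta_v$ through the map
\[
(a,a')\mapsto(r,\vartheta)=(r_{k+1}+d_ka,\ \vartheta_v+d_ka'),
\]
and we let $P_{vi}$ be the image of $o_i$. The sectors $\Delta_{vi}$ lie in $\Delta_v$ and meet each other only at the origin. The images of the model arcs have length at most $\varepsilon_k$.

For each $i\sim_kj$ we now replace the image of the chosen common segment by a simple zigzag of length exactly $\ell_k$. We keep its endpoints, and we keep it so close to the original that it creates no new intersection. We call it a \emph{shared arc}. Denote the resulting arcs from $P_v$ to $P_{vi}$ by $A^v_i$ and $B^v_i$. Each consists of three shared arcs and a remainder of length at most $\varepsilon_k$.

Let $\mathcal C$ be the Cantor set of points of the unit circle which belong to a sector of every generation. We set $P^-=P_\emptyset$, $P^+=0$ and
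\[
K_1=\bigcup_{v,i}A^v_i\cup\bigcup_{\xi\in\mathcal C}[\xi,0],\qquad K_2=\bigcup_{v,i}B^v_i\cup\bigcup_{\xi\in\mathcal C}[\xi,0].
\]
These sets are compact, because arcs of increasing generations accumulate only on $\mathcal C$. The set $K_i\cap\Delta_v$ is attached to the rest of $K_i$ only at $P_v$ and at $0$. Hence a simple curve from $P^-$ to $0$ in $K_i$ runs through one arc of each generation, reaches a point $\xi\in\mathcal C$, and then follows $[\xi,0]$. We call it $\gamma^i_\xi$. Its length is less than $5/2$.

\item[$\bullet$ Structure of a minimizer.]
Suppose that $(\mu,T_1,T_2)$ is a minimizer. By Proposition \ref{prop:good} and the monotonicity of $\phi$ we may assume
\[
T_i=\int_{\mathcal C}\cur{\gamma^i_\xi}\dd\lambda_i(\xi),\qquad\lambda_i(\mathcal C)\le m,\qquad\mu=\max\{\|T_1\|,\|T_2\|\}.
\]
Since $T_i$ is rectifiable, \eqref{cone} shows that $\lambda_1$ and $\lambda_2$ are purely atomic. Conversely, any two purely atomic measures on $\mathcal C$ of mass at most $m$ define a competitor in this way. Put
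\[
x_v=\lambda_1(\Delta_v),\qquad y_v=\lambda_2(\Delta_v),\qquad u_v=\max\{x_v,y_v\}.
\]
The energy is $\M^\phi(\mu)-h(x_\emptyset+y_\emptyset)$. Comparison with $\lambda_1=\lambda_2=m\delta_\xi$ gives $h(2m-x_\emptyset-y_\emptyset)\le5m$. Thus $x_\emptyset,y_\emptyset\ge5m/6$ and
\begin{equation}\label{root}
\Phi(x_\emptyset,y_\emptyset)\ge2m/3 .
\end{equation}

\item[$\bullet$ Small flows make almost full use of the shared arcs.]
Let $v$ have generation $k$ and $u_v\le\sigma_k$. We claim that
\begin{equation}\label{excess}
e_v\coloneqq\sum_{i\sim_kj}\max\{x_{vi},y_{vj}\}-3u_v\le\eta_ku_v .
\end{equation}
The shared arcs of $v$ have total $\mu$-measure $\ell_k(3u_v+e_v)$. Those of the descendants $w$ of $v$ of a generation $j>k$ have measure at least $3\ell_j\sum_wu_w\ge3\ell_ju_v$. The part of $\Delta_v$ in the unit disc has measure at least $u_v$. The multiplicity of $\mu$ in $\Delta_v$ is at most $u_v$, so \eqref{almostlinear} yields
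\[
\M^\phi(\mu\llcorner\Delta_v)\ge(1-\varepsilon_k)(\Lambda_ku_v+\ell_ke_v).
\]

Now take $k'>k$ with $6\sum_{j\ge k'}\ell_j\le\varepsilon_k$. Choose one point of $\mathcal C$ in each sector of generation $k'$ contained in $\Delta_v$. Replace $\lambda_1\llcorner\Delta_v$ and $\lambda_2\llcorner\Delta_v$ by the uniform measures on these points with masses $x_v$ and $y_v$. This changes neither the pay-off nor the network outside $\Delta_v$. Inside $\Delta_v$, the new network has mass
\begin{itemize}
\item $3\ell_ju_v$ on the shared arcs of generation $j$, for $k\le j<k'$;
\item at most $6u_v\sum_{j\ge k'}\ell_j\le\varepsilon_ku_v$ on all later shared arcs;
\item at most $2u_v\sum_{j\ge k}\varepsilon_j\le3\varepsilon_ku_v$ on the remainders;
\item $u_v$ in the unit disc.
\end{itemize}
Since $\phi(t)\le t$, minimality gives
\[
(1-\varepsilon_k)(\Lambda_ku_v+\ell_ke_v)\le(\Lambda_k+4\varepsilon_k)u_v .
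\]
Hence $\ell_ke_v\le12\varepsilon_ku_v$, which is \eqref{excess}.

\item[$\bullet$ A positive mass splits forever.]
We define families $\mathcal G_k$ of words of generation $k$ with $u_v\le\sigma_k$. Let $\mathcal G_0=\{\emptyset\}$. For each $v\in\mathcal G_k$, apply Lemma \ref{lem:graph} to the numbers $x_{vi},y_{vj}$, and put in $\mathcal G_{k+1}$ the words $vi$ with $i\in I$. In each generation $\sum_vu_v\le\sum_v(x_v+y_v)\le2m$. Therefore \eqref{root} and \eqref{excess} give
\[
\sum_{v\in\mathcal G_k}x_v\ge\sum_{v\in\mathcal G_k}\Phi(x_v,y_v)\ge\frac{2m}3-10m\sum_{j\ge0}\eta_j>\frac m3 .
\]
The sets $\mathcal C\cap\bigcup_{v\in\mathcal G_k}\Delta_v$ decrease to a set $G$ with $\lambda_1(G)\ge m/3$. But every $\xi\in G$ satisfies $\lambda_1(\{\xi\})\le\sigma_k$ for all $k$, so $G$ contains no atom. This is impossible, since $\lambda_1$ is purely atomic.\qedhere
\end{description}
\end{proof}

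\section{The crossroads with linear cost}\label{sec:cross}

In this section we prove Theorem \ref{thm:cross}. Each $K_i$ contains only two terminals, so $T_i$ carries some mass $m_i'\in[0,m_i]$ between them, and the energy is $\M^\phi(\mu)-h(m_1'+m_2')$. A competitor is \emph{complete} if $m_i'=m_i$ for $i=1,2$. From now on $c,C>0$ denote constants depending at most on $m_1,m_2$.

\subsection{Reduction to a convex problem on a circle}
We parametrize by mass the points at which the flows cross $\partial Q$. Let $M=m_1+m_2$ and $\T=\R/2M\mathbb Z$. The \emph{corner parameters} $0$, $m_2$, $M$, $M+m_2$ divide $\T$ into four arcs, which we assign in this order to the bottom, right, top and left sides of $Q$. Let $\mathbf n(s)$ and $\mathbf e(s)$ be the outer unit normal and the counterclockwise unit tangent of the side assigned to $s$. For a measurable $t\colon\T\to[-1,1]$ put
\[
z_t(s)=\mathbf n(s)+t(s)\mathbf e(s)\in\partial Q .
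\]
The terminal facing this point is $2\mathbf n(s)$, at distance $V(t(s))$, where $V(a)=\sqrt{1+a^2}$. We call $t$ \emph{ordered} if it is non-decreasing on each of the four arcs.

Consider the reflections and the half circles
\[
\iota_+(s)=2m_2-s,\quad I_+=(-m_1,m_2),\qquad\qquad\iota_-(s)=-s,\quad I_-=(-M,0).
\]
Each $\iota_\pm$ maps $I_\pm$ onto the opposite half circle. The arc $I_+$ corresponds to the left and bottom sides, and $I_-$ to the top and left sides. Define
\begin{gather*}
R_\pm(t)=\int_{I_\pm}\cur{z_t(s),z_t(\iota_\pm s)}\dd s,\qquad W_\pm(t)=\int_{I_\pm}|z_t(s)-z_t(\iota_\pm s)|\dd s,\\
\mu_t=\int_\T\Ha\llcorner[2\mathbf n(s),z_t(s)]\dd s+\frac12\sum_\pm\int_{I_\pm}\Ha\llcorner[z_t(s),z_t(\iota_\pm s)]\dd s,\\
J(t)=\mu_t(X)=\int_\T V(t(s))\dd s+\tfrac12W_+(t)+\tfrac12W_-(t).
\end{gather*}

Let $t$ be ordered, fix a sign, and set $d(s,s')=|z_t(s)-z_t(\iota_\pm s')|$ on $I_\pm\times I_\pm$. The diagonals of a convex quadrilateral are together at least as long as two opposite sides. Hence
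\begin{equation}\label{quad}
d(s_1,s_2')+d(s_2,s_1')-d(s_1,s_1')-d(s_2,s_2')\ge0\qquad\text{for }s_1<s_2,\ s_1'<s_2'.
\end{equation}
For a continuous cost on a product of compact intervals which satisfies this inequality, the monotone coupling of any two marginals is optimal \cite{CSS76}. We apply this in arc-length coordinates on the two halves of $\partial Q$. It shows that $s'=s$ minimizes the integral of $d$ among all couplings of the Lebesgue measure on $I_\pm$ with itself. Thus $W_\pm(t)$ is a Kantorovich distance, and
\begin{equation}\label{beck}
\M(R)\ge W_\pm(t)\qquad\text{for every normal current $R$ with }\partial R=\partial R_\pm(t).
\end{equation}

\begin{proposition}\label{prop:red}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $t$ takes finitely many values, $\mu_t$ is the network of a complete competitor.
\item For every complete competitor there are an ordered $t$, normal currents $R_\pm$ supported in $Q$ with $\partial R_\pm=\partial R_\pm(t)$, and a measure $\omega$ on simple curves whose pairs of endpoints are distributed as $(2\mathbf n(s),z_t(s))$ under $\mathrm ds$, such that
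\begin{gather}
\int\Ha\llcorner\gamma\dd\omega\le\mu,\qquad\qquad\|R_+\|+\|R_-\|\le2\mu\quad\text{in }\Int Q,\label{dom}\\
\mu(X)\ge\int L\dd\omega+\tfrac12\M(R_+)+\tfrac12\M(R_-)\ge J(t).\label{lower}
\end{gather}
The last inequality holds term by term.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The current $\frac12(R_+(t)+R_-(t))$ carries the image under $z_t$ of the Lebesgue measure on the left arc to the image of that on the right arc. Adding the segments to the two horizontal terminals gives $T_1$. In the same way $\frac12(R_+(t)-R_-(t))$ goes from the bottom to the top and gives $T_2$. Both are finite sums of segments, and $\|T_i\|\le\mu_t$.

(ii) By Proposition \ref{prop:good} we may assume $T_i=\int\cur\gamma\dd\pi_i$, without cancellation. Cut each curve of $\pi_1$ at its first point on the left side of $Q$ and at its last point on the right side. Cut the curves of $\pi_2$ likewise, using the bottom and the top. Let $\omega$ be the distribution of all initial and final pieces, oriented away from the terminals. The cutting points define a measure on each side of $Q$. Let $t$ be given on each arc by the quantile function of the corresponding measure.

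Let $Z_i$ be the superposition of the middle pieces of $\pi_i$, after nearest-point projection onto $Q$. Then $Z_i=T_i\llcorner Q+Y_i$, where $Y_i$ is supported in $\partial Q$ and $\M(Y_i)$ is at most the integrated length of the middle pieces outside $Q$. Since $K_1\setminus Q$ and $K_2\setminus Q$ are disjoint, we obtain the first inequality in \eqref{dom} and
\[
\mu(X\setminus Q)\ge\int L\dd\omega+\M(Y_1)+\M(Y_2).
\]
The currents $R_\pm=Z_1\pm Z_2$ have the required boundaries. If $\theta_1,\theta_2$ are the signed multiplicities of $T_1,T_2$ with respect to one orientation of $E$, then
\begin{equation}\label{sumdiff}
|\theta_1+\theta_2|+|\theta_1-\theta_2|=2\max\{|\theta_1|,|\theta_2|\}\le2\theta .
\end{equation}
Hence $\|R_+\|+\|R_-\|\le2\mu\llcorner Q+2\|Y_1\|+2\|Y_2\|$. Together with \eqref{beck}, this proves \eqref{dom} and \eqref{lower}.
\end{proof}

The functionals $W_\pm$ are convex, $V''\ge2^{-3/2}$ on $[-1,1]$, and $J$ is Lipschitz for the $L^1$ norm. Therefore $J$ has a unique minimizer $t_*$ in $L^2(\T;[-1,1])$, and
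\begin{equation}\label{strong}
J(t)-J(t_*)\ge c\|t-t_*\|_{L^2}^2 .
\end{equation}
Functions with finitely many values are dense. So Proposition \ref{prop:red} shows that $J(t_*)$ is the infimum of $\mu(X)$ over complete competitors, and also the infimum of $J$ over ordered functions. By \eqref{strong}, $t_*$ is ordered. We write $z=z_{t_*}$ and $\mu_*=\mu_{t_*}$.

\subsection{The gaps of the optimal parametrization}
For $\sigma\in\T$ let $g(\sigma)=|z(\sigma+)-z(\sigma-)|$ be the size of the jump of $z$ at $\sigma$.

\begin{lemma}\label{lem:gap}
We have $|t_*|\le2/3$. Moreover there is $\rho\in(0,1)$ such that
\[
g(\sigma_0+2jm_2)\ge\rho^{|j|+1}\qquad\text{for every corner parameter $\sigma_0$ and every }j\in\mathbb Z .
\]
\end{lemma}

\begin{proof}
\leavevmode
\begin{description}
\item[$\bullet$ The corners are avoided.]
Truncate $t_*$ to $[-\frac23,\frac23]$, and let $a=\int_\T(|t_*|-\frac23)^+$. The first term of $J$ decreases by at least $V'(\frac23)a=2a/\sqrt{13}$. Chords between opposite sides do not become longer. A chord between adjacent sides becomes longer by at most the displacements of those endpoints which move away from the common corner. This corner is the top left or the bottom right one for the sign $+$, and one of the other two for the sign $-$. Each side has one corner of each type, and a point moves away from only one of them. Thus $\frac12(W_++W_-)$ increases by at most $a/2$. Since $2/\sqrt{13}>1/2$, we get $a=0$.

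\item[$\bullet$ The Euler--Lagrange equation.]
Let $\Sigma\subset\partial Q$ be the union of the four segments $\{\mathbf n+a\mathbf e:|a|\le\frac23\}$. For $x,y\in\Sigma$ on different sides, let $\mathbf e$ be the tangent at $x$ and put
\[
\kappa(x,y)=\mathbf e\cdot\frac{y-x}{|y-x|}.
\]
Such points are at distance at least $\sqrt2/3$, so $\kappa$ is Lipschitz in $x$ along each side. The constraint on $t_*$ is not active, and differentiating $J$ gives
\begin{equation}\label{EL}
V'(t_*(s))=\tfrac12\sum_\pm\kappa\big(z(s),z(\iota_\pm s)\big)\qquad\text{for a.e. }s .
\end{equation}

We have $\kappa=\cos\psi$, where the angle $\psi$ between $\mathbf e$ and $y-x$ stays in a compact subinterval of $(0,\pi)$. When $y$ moves counterclockwise with unit speed along the three sides not containing $x$, the angle increases at rate at least $1/24$. Indeed $x$ is at distance at least $1/3$ from their lines, and $|x-y|^2\le8$. Hence, if $y',y\in\Sigma$ lie in this order on those three sides,
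\begin{equation}\label{twist}
\kappa(x,y')-\kappa(x,y)\ge c|y-y'| .
\end{equation}

\item[$\bullet$ Propagation of gaps.]
Let $\sigma$ not be a corner parameter. Put $x=z(\sigma-)$ and $x'=z(\sigma+)$, and let $y_\pm$ and $y'_\pm$ be the limits of $z(\iota_\pm s)$ as $s\uparrow\sigma$ and $s\downarrow\sigma$. Both reflections reverse orientation, so $y_\pm'$ precedes or equals $y_\pm$. Subtracting the two one-sided limits of \eqref{EL} and using \eqref{twist}, we find
\[
c\sum_\pm g(\iota_\pm\sigma)\le\sum_\pm\big(\kappa(x,y'_\pm)-\kappa(x,y_\pm)\big)\le C|x-x'|=Cg(\sigma).
\]
At corner parameters $g\ge\sqrt2/3$, and $g\le2\sqrt2$ everywhere. So $g(\iota_\pm\sigma)\le Cg(\sigma)$ for all $\sigma\in\T$. The maps $\iota_\pm$ are involutions and $\iota_+\iota_-(\sigma)=\sigma+2m_2$. The lemma follows by iteration.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cross}]
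\leavevmode
\begin{description}
\item[$\bullet$ Convergence of minimizing sequences.]
Sending the missing masses along the two coordinate axes makes any competitor complete and lowers its energy by $(h-4)\sum_i(m_i-m_i')$. Along a minimizing sequence the missing masses therefore tend to $0$. So it suffices to consider complete competitors with $\mu^k(X)\to J(t_*)$.

Let $t^k,R^k_\pm,\omega^k$ be given by Proposition \ref{prop:red}. By \eqref{lower} and \eqref{strong},
\[
t^k\to t_*\ \text{in }L^2,\qquad\M(R_\pm^k)\to W_\pm(t_*),\qquad\int L\dd\omega^k\to\int_\T V(t_*).
\]
Take a subsequence along which $\mu^k\overset*\rightharpoonup\mu$ and $R^k_\pm\rightharpoonup R_\pm$. The mean excess of the length of the curves of $\omega^k$ over the distance of their endpoints tends to $0$. Hence $\int\Ha\llcorner\gamma\dd\omega^k\overset*\rightharpoonup\mu_*\llcorner(X\setminus Q)$, and \eqref{dom} gives $\mu\ge\mu_*$ outside $Q$.

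The current $R_\pm$ has boundary $\partial R_\pm(t_*)$ and attains equality in \eqref{beck}. By Proposition \ref{prop:good} it is the superposition of the segments of an optimal coupling. Two distinct sources and two distinct targets of this coupling lie in $\Sigma$, with at most two on each side, so no three of them are collinear. For such points the inequality \eqref{quad} is strict. The optimal coupling is therefore monotone, and $R_\pm=R_\pm(t_*)$. Since $\M(R_\pm)=W_\pm(t_*)$, there is no cancellation among the segments. By \eqref{dom} and the lower semi-continuity of mass,
\[
\mu\ge\tfrac12\big(\|R_+\|+\|R_-\|\big)=\mu_*\qquad\text{in }\Int Q .
\]
As $\mu_*(\partial Q)=0$ and $\mu(X)=J(t_*)=\mu_*(X)$, we conclude that $\mu=\mu_*$. In particular, every minimizing network equals $\mu_*$.

\item[$\bullet$ Rational ratio.]
Write $m_1=pw$ and $m_2=qw$. The multiples of $w$ divide $\T$ into $2(p+q)$ intervals, which are permuted by $\iota_\pm$. By Jensen's inequality, averaging $t_*$ on each interval does not increase $J$. By uniqueness $t_*$ is constant on each interval, so $\mu_*$ is a minimizing network by Proposition \ref{prop:red}(i).

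The rotation by $2qw$ generates all even multiples of $w$ in $\T$, and one of $q$ and $p+q$ is odd. Lemma \ref{lem:gap} thus gives a jump at every multiple of $w$, and the $2(p+q)$ values of $z$ are distinct. Each is the endpoint of two chords. The chords form a single closed line, because the rotation is transitive on the intervals of each parity and $\iota_-$ exchanges the parities.

\item[$\bullet$ Irrational ratio.]
Now the points $2jm_2$ are dense in $\T$, and $z$ jumps at each of them. So $t_*$ is strictly increasing on each arc, and the measure $z_\#(\mathrm ds)$ has no atoms. Its support contains no segment, since the jumps are dense. It is therefore a Cantor set on each side. By \eqref{cone}, the non-zero measure $\mu_*\llcorner(X\setminus Q)$ vanishes on rectifiable sets. Hence $\mu_*$ is not a network, and there is no minimizer.\qedhere
\end{description}
\end{proof}

\section{A lower bound on the number of loops}

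For $\alpha$ close to $1$, a minimizer is almost optimal for the linear cost. We show that it must then contain a curve between any two consecutive large gaps of $\mu_*$, in each of the two families of chords. These curves form a grid.

\begin{proof}[Proof of Theorem \ref{thm:loops}]
Let $(\mu,T_1,T_2)$ be a minimizer, and put $\delta=\sqrt{1-\alpha}$.

\begin{description}
\item[$\bullet$ Almost optimality for the linear cost.]
Comparison with two straight segments gives $\M^\alpha(\mu)+h\sum_i(m_i-m_i')\le8$. Hence $hm_i'\ge\frac35h-8\ge10$. If $m_i'<m_i$, multiplying $\mu$ and $T_i$ by $1+\varepsilon$, with $\varepsilon$ small, raises the cost by at most $8\varepsilon$ and the pay-off by at least $10\varepsilon$. So the minimizer is complete. Moreover $\theta\le1$ almost everywhere, since by Proposition \ref{prop:good} truncating $\theta$ at $1$ leaves room for complete recovery plans.

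Let $k=\lceil1/(1-\alpha)\rceil$, and let $t_k$ be $t_*$ rounded towards zero to a multiple of $1/k$. Then $J(t_k)\le J(t_*)+C/k$. Since $t_k$ is ordered, $\mu_{t_k}$ is carried by at most $Ck$ segments. By minimality and H\"older's inequality, for $\alpha$ close to $1$,
\[
\mu(X)\le\M^\alpha(\mu)\le\M^\alpha(\mu_{t_k})\le(Ck)^{1-\alpha}J(t_k)^\alpha\le J(t_*)+\delta .
\]
Let $t$ and $R_\pm$ be given by Proposition \ref{prop:red}(ii). By \eqref{lower} and \eqref{strong},
\[
\|t-t_*\|_{L^1}\le C\sqrt\delta,\qquad\M(R_\pm)\le W_\pm(t_*)+C\sqrt\delta .
\]

\item[$\bullet$ Most curves are almost straight.]
Fix a sign and omit it from the notation. Decompose $R$ by Proposition \ref{prop:good}, adding constant curves at the corners of $Q$ for any mass which cancels in $\partial R(t)$. The initial and final points are then distributed as $z_t(s)$ and $z_t(\iota s')$, with $s$ and $s'$ distributed as the Lebesgue measure on $I$. By disintegration we attach such labels $s,s'$ to the curves. We then extend each curve along the sides of $Q$ so that it goes from $z(s)$ to $z(\iota s')$. This gives a measure $\Pi$ on triples $(s,s',\gamma)$ such that, with $d(s,s')=|z(s)-z(\iota s')|$,
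\begin{equation}\label{Pi}
W(t_*)\le\int d(s,s')\dd\Pi\le\int L(\gamma)\dd\Pi\le W(t_*)+C\sqrt\delta .
\end{equation}
By \eqref{dom}, for $\Pi$-a.e.\ triple we have $\theta>0$ at $\Ha$-a.e.\ point of $\gamma\cap\Int Q$. By \eqref{Pi}, outside a set of $\Pi$-measure at most $C\delta^{1/4}$ we have $L(\gamma)\le d(s,s')+\delta^{1/4}$, and hence
\begin{equation}\label{straight}
\gamma\text{ lies within distance }\varepsilon\coloneqq C\delta^{1/8}\text{ of }[z(s),z(\iota s')].
\end{equation}

\item[$\bullet$ Few curves cross a large gap.]
Let $\sigma\in I$ be such that $\sigma$ and $\iota\sigma$ are not corner parameters and $g(\sigma),g(\iota\sigma)\ge g_0>0$. Since $s$ and $s'$ have the same distribution, the sets $\{s<\sigma<s'\}$ and $\{s'<\sigma<s\}$ have the same $\Pi$-measure $a$. Pair them with each other and exchange the labels $s'$ in each pair.

For each pair, the sum of the values of $d$ drops by the left-hand side of \eqref{quad} for a rectangle containing $(\sigma,\sigma)$. This expression is a non-negative additive function of the rectangle, so it is at least its limit as the rectangle shrinks to $(\sigma,\sigma)$. With $x,x',y,y'$ as in the proof of Lemma \ref{lem:gap}, the limit is
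\[
\int_{[x,x']}\big(\kappa(\xi,y')-\kappa(\xi,y)\big)\dd\Ha(\xi)\ge cg_0^2
\]
by \eqref{twist}. The new coupling still costs at least $W(t_*)$, so \eqref{Pi} gives
\begin{equation}\label{crossing}
a\le C\sqrt\delta/g_0^2 .
\end{equation}

\item[$\bullet$ Choice of the curves.]
The midpoints of $I_+$ and $I_-$ are $s_+=(m_2-m_1)/2$ and $s_-=-M/2$. They differ by $m_2$, and $\iota_\pm s_\pm=s_\pm+M$. Since $m_1\ne m_2$, none of these four points is a corner parameter. Fix small open arcs $U_\pm\ni s_\pm$ such that the closures of $U_-,U_+,\iota_-U_-,\iota_+U_+$ are disjoint and contain no corner parameter. They occur in this cyclic order.

Let $H_\pm$ be the closed convex hull of $z(U_\pm)\cup z(\iota_\pm U_\pm)$. It meets $\partial Q$ in two segments on different sides. The four segments are disjoint, because $z$ is strictly monotone. We can thus fix $\varepsilon_0>0$ such that the compact set $D$ of points of $Q$ within distance $\varepsilon_0$ of both $H_+$ and $H_-$ lies in $\Int Q$.

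For a large integer $N$, let $\beta_N>0$ be the least distance between two of the points $2jm_2\in\T$, $1\le j\le N$. Let $\sigma^\pm_1<\dots<\sigma^\pm_{k_\pm}$ be those of them in $U_\pm$. By equidistribution, $k_\pm\ge cN$. By Lemma \ref{lem:gap}, the jumps of $z$ at $\sigma_j^\pm$ and at $\iota_\pm\sigma_j^\pm$ are at least $g_0\coloneqq\rho^{N+1}$. Let $F_j^\pm$ be the chord joining the midpoints of these two gaps. Assume that
\begin{equation}\label{small}
\delta\le(c_0\beta_Ng_0^2)^8
\end{equation}
for a sufficiently small constant $c_0>0$.

For $j<k_\pm$, the triples with $s\in(\sigma_j^\pm,\sigma_{j+1}^\pm)$ have measure at least $\beta_N$. By \eqref{crossing} and \eqref{small}, a set of positive measure of them also have $s'$ in this interval and satisfy \eqref{straight}. Choose one for which $\theta>0$ a.e.\ on $\gamma\cap\Int Q$, and call its curve $\gamma_j^\pm$ and its chord $G_j^\pm$. The chord $G_j^\pm$ lies between $F_j^\pm$ and $F_{j+1}^\pm$. Its endpoints are at distance at least $g_0/2$ from those of every $F_i^\pm$, and all these chords meet the sides of $Q$ at angles bounded from below. So $G_j^\pm$ is at distance at least $cg_0$ from every $F_i^\pm$. By \eqref{small}, $\varepsilon<\min\{cg_0,\varepsilon_0\}$.

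\item[$\bullet$ Counting the loops.]
By the cyclic order of their endpoints, $F_i^+$ and $F_j^-$ meet at a point $w_{ij}\in\Int Q$. For $1<i<k_+$ and $1<j<k_-$, let $\Omega_{ij}$ be the component containing $w_{ij}$ of the complement in $\Int Q$ of all the chosen curves.

The curve $\gamma_i^+$ lies in $Q$, has the same endpoints as $G_i^+$, and stays within distance $\varepsilon$ of it. Hence it separates in $Q$ any two points on opposite sides of $G_i^+$ at distance greater than $\varepsilon$ from it. It follows that $\Omega_{ij}$ lies within distance $\varepsilon$ of the part of $H_+$ between $G_{i-1}^+$ and $G_i^+$, and contains no $w_{i'j'}$ with $i'\ne i$. The same holds for the sign $-$ and the index $j$.

Thus the sets $\Omega_{ij}$ are distinct and their closures lie in the interior of $D$. They are bounded components of $\R^2\setminus\Gamma$, where $\Gamma$ is the intersection of $D$ with the chosen curves. The network has at least $(k_+-2)(k_--2)\ge cN^2$ loops in $D$.

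For each fixed $N$, condition \eqref{small} holds when $\alpha$ is close to $1$. This proves the first assertion. If $m_1/m_2$ is badly approximable, so is $m_2/M$, and then $\beta_N\ge c/N$. In that case \eqref{small} holds for small $\delta$ with $N=\lfloor c\log(1/\delta)\rfloor$, which proves the second.\qedhere
\end{description}
\end{proof}

\section{Comparison with related problems}

\subsection{One damage}\label{sec:one}
With a single damage and $\nu=m(\delta_{P^+}-\delta_{P^-})$, a minimizer exists for every cost. If no rectifiable curve joins $P^-$ to $P^+$ in the available set $K$, the null competitor is optimal by Proposition \ref{prop:good}. Otherwise let $\ell$ be the length of a shortest such curve, and let $T$ carry a mass $m'$.

Let $u_\varepsilon$ be the geodesic distance from $P^-$ in the open $\varepsilon$-neighbourhood of $K$, truncated at its value $\ell_\varepsilon$ at $P^+$. It is locally $1$-Lipschitz, and $\ell_\varepsilon\to\ell$ by Ascoli's theorem. Almost every slice of $T$ by $u_\varepsilon$ at a level in $(0,\ell_\varepsilon)$ is atomic with mass at least $m'$. The properties of $\phi$ and the coarea formula give $\M^\phi(\|T\|)\ge\ell_\varepsilon\phi(m')$. So the shortest curve is optimal for each $m'$, and it remains to minimize a lower semi-continuous function of $m'\in[0,m]$. The number of damages in Theorem \ref{thm:cost} is therefore the least possible.

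\subsection{Two flows without obstacles}
Suppose that $T_1,T_2$ have prescribed finite atomic boundaries and may both use the whole plane. For the linear cost, \eqref{sumdiff} splits the problem into independent Kantorovich problems for $T_1+T_2$ and $T_1-T_2$. Each is solved by finitely many segments. The dichotomy of Theorem \ref{thm:cross} is thus caused by the damages, which couple these two problems along $\partial Q$.

\subsection{Polygonal damages and other costs}
Multiplicities at the crossroads can be truncated at $\max\{m_1,m_2\}$. Hence the existence criterion of Theorem \ref{thm:cross} holds for every cost equal to $t$ on $[0,\max\{m_1,m_2\}]$. We do not know for which costs the sets in Theorem \ref{thm:cost} can be taken polygonal, nor whether the rate in Theorem \ref{thm:loops} is sharp.

\end{document}
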